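# A Multiscale Negotiation Mechanism with Link-by-Link Regret Bounds for Asynchronous Peer-to-Peer Electricity Markets with Resale

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a real-time peer-to-peer (P2P) electricity market, two agents can revise their trade only while their link is active. Guo et al. state a regret bound for such markets that grows with the square root of the horizon and exponentially with the largest delay. We propose a randomized mechanism that charges each delay only for the power that has to be rescheduled across it. We assume convex Lipschitz costs, known delay bounds, and data that do not react to the random choices. Agents may resell power. On every connected network, the expected regret and the expected cumulative violation of the power limits are bounded, up to polylogarithmic factors, by a constant plus the cost of transporting the changes in the optimal dispatch, with delays as distances. Suppose also that this dispatch is unique and that the restrictions on individual trades do not bind, the latter being automatic on a complete network. The transport cost is then at most the sum, over links, of delay distance times path variation. For long enough horizons, a lower bound matches this sum on every network. We also show that a factor growing with the number of agents is unavoidable in the transport bound.**

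***Index Terms*—Real-time P2P markets, asynchronous negotiation, heterogeneous delays, non-stationary regret, optimal transport.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $NC_{n,t}$ | Net cost of agent $n$ in period $t$. |
| $R(T),\ X(T)$ | Regret and cumulative tracking error. |
| $N,\ T$ | Numbers of agents and periods. |
| $S,\ L$ | Bounds on marginal costs and power limits. |
| $\tau_{nm},\ d_{nm},\ \Delta$ | Link delay, delay distance and delay diameter. |
| $V_{nm},\ W_T$ | Path variation of a link, and transport variation. |
| $\Omega,\ \mathcal L,\ \omega_n$ | Agents, links, and neighbors of $n$. |
| $\mathcal C_k$ | Partition of the agents at level $k$. |
| $E^*_t,\ \hat E_t$ | Optimal and executed injection vectors. |

## I. INTRODUCTION

P2P electricity markets let producers and consumers contract with each other directly. In real time, costs and available generation change before a negotiation can converge, so trades must be revised online [2]. Participants also differ in availability: an aggregator may answer in every period, while a household answers once a day. A good mechanism should keep such a household from slowing down everyone else.

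Guo et al. [1] address this problem with an asynchronous online alternating direction method of multipliers (ADMM). Their main theorem states a regret bound of order $N^2\upsilon^{-\tau}(1+P)\sqrt T$. Here $\tau$ is the largest delay, $\upsilon<1$ is a forgetting factor, and $P$ bounds the path variation of every optimal trade. One slow agent therefore weakens the whole guarantee, even if its optimal injection never changes. Moreover, Section V-B gives a two-agent instance on which the stated bound fails.

Related problems admit better rates in the path length $C_T$ of the optima, as summarized in Table I. The rate $\sqrt{T(1+C_T)}$ is attained by distributed mirror descent [3]. It is optimal against arbitrary comparators [7], but the comparator in [1] is the sequence of optima. Against that sequence, a centralized learner with full information obtains $O(1+C_T)$ by playing the previous optimum [8]. Distributed bounds linear in $C_T$ appear in [5], [6]. Recent work treats delayed feedback [9], [10] and the convergence of asynchronous P2P negotiation on a fixed scheduling problem [11]. To our knowledge, no earlier regret bound weights each change of the optimum by the delay of the part of the network in which it occurs.

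**TABLE I: Regret bounds for related mechanisms**

| Method | Setting | Regret |
|---|---|---|
| Online consensus ADMM [1] | Convex, common delay bound | $O(N^2\upsilon^{-\tau}(1+P)\sqrt T)$, as stated |
| Mirror descent [3] | Convex, synchronous, $C_T$ known | $O(\sqrt{T(1+C_T)})$ |
| Dual subgradient tracking [4] | Convex, coupled constraints, common connectivity window | $O((1+C_T)\sqrt T)$ |
| Multi-consensus mirror descent [5] | Smooth, strongly convex, $O(\log t)$ exchanges per period | $O(1+C_T)$ |
| This paper | Convex, known link delays, resale | $O((1+W_T)\log^3(N\Delta T))$, in expectation |

The three middle rows suppress network-dependent factors. The last row suppresses only $S$ and $L$.

Our mechanism groups agents into nested clusters, each of which renegotiates at a pace set by its own radius. A cluster works with an outdated export quota received from its parent. The analysis rests on the fact that a cluster passes the error in its quota down to its children without amplifying it.

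The ingredients are known. Random hierarchical partitions are due to Bartal [12], and we build them by the method of Miller, Peng and Xu [13]. Their use for transport norms and routing appears in [14], [15]. Hierarchies that handle local changes locally were developed for tracking mobile users [16] and for dynamic aggregation [17], which are the closest precedents for our design. Our price search adapts randomized distributed selection [18], and the monotonicity of separable allocation is classical [19].

The contributions are the following. They concern convex Lipschitz costs, known delay bounds and non-adaptive data, with resale allowed.

- We bound the expected regret and limit violation by the transport variation $W_T$ of the optimal dispatch. The horizon, market size and diameter otherwise enter only through logarithms. If messages may contain bid curves, the factor depending on the horizon disappears.
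- If the optimal dispatch is unique and the restrictions on individual trades do not bind, then $W_T\le\sum_{nm}d_{nm}V_{nm}$. On every network, and for long enough horizons, this sum gives the minimax regret up to polylogarithmic factors and a logarithmic additive term.
- On a line, every mechanism loses a factor of order $\sqrt{\log N}$ relative to $W_T$ on some instance.

Section II gives the market model and Section III the mechanism. Section IV states the guarantees, Section V contains examples, and Section VI discusses limitations. The main proofs are in the appendices.

## II. REAL-TIME P2P ELECTRICITY MARKET MODEL

### A. Peer-to-Peer Trading

There are $N\ge2$ agents on a connected undirected graph $(\Omega,\mathcal L)$. Sums over $nm\in\mathcal L$ count each link once, and $z(C)$ denotes $\sum_{n\in C}z_n$. Let $E_{nm,t}$ be the sale from $n$ to $m$ in period $t$. The constraints of [1] are

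$$E_{n,t}=\sum_{m\in\omega_n}E_{nm,t},\tag{1}$$

$$\underline E_{n,t}\le E_{n,t}\le\overline E_{n,t},\tag{2}$$

$$\begin{cases}E_{nm,t}\ge0&\text{for a producer }(\underline E_{n,t}\ge0),\\ E_{nm,t}\le0&\text{for a consumer }(\overline E_{n,t}\le0),\\ \underline E_{n,t}\le E_{nm,t}\le\overline E_{n,t}&\text{for a prosumer }(\underline E_{n,t}\le0\le\overline E_{n,t}),\end{cases}\tag{3}$$

$$E_{nm,t}+E_{mn,t}=0.\tag{4}$$

### B. Social Welfare Maximization Problem

The optimal dispatch $E_t^*\in\mathbb R^\Omega$ solves

$$\min\ \sum_{n\in\Omega}NC_{n,t}(E_n)\quad\text{s.t. (2) and }E(\Omega)=0.\tag{5}$$

If there are several solutions, we take the one of least Euclidean norm. We put $E_t^*=0$ for $t\le0$.

Problem (5) relaxes (1)–(4), so regret against it is at least the regret defined in [1]. To express our bound through the path variations of [1], we use one further condition.

**Condition (U).** *In every period, (5) has a unique solution, and some trades satisfying (1)–(4) realize it.*

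Uniqueness is also taken for granted in [1], and it holds for strictly convex costs. Realizability is automatic on a complete network, which is the network simulated in [1]. Indeed, a nonzero balanced vector $E$, with positive and negative parts $E^\pm$, is realized by
$$E_{nm}=(E_n^+E_m^--E_n^-E_m^+)/E^+(\Omega).$$
Each such trade lies between $0$ and $E_n$, so (3) holds.

### C. Asynchronous Negotiation

In each period, every agent first observes its own cost and limits. Each active link then carries one message in each direction, simultaneously. Its endpoints may then replace their trade by a value that both can compute. Trades on inactive links stay fixed. The case in which a link is active exactly when both its agents are active is included.

The executed trades $\hat E_{nm,t}$ start at zero and must always satisfy (1) and (4). We allow *resale*, meaning that they need not satisfy (3). No mechanism can guarantee (2), since the limits of an idle agent may move. We bound the cumulative violation of (2) instead.

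Each link has an integer delay bound $\tau_{nm}\ge2$. Let $d_{nm}$ be the shortest-path distance between two agents for these link lengths, and let $\Delta$ be the largest such distance.

## III. MULTISCALE MARKET NEGOTIATION MECHANISM

### A. Cluster Hierarchy

Let $K=\lceil\log_2\Delta\rceil$. Before trading starts, nested partitions $\mathcal C_K,\dots,\mathcal C_0$ are drawn. Every cluster $C$ has a head $h(C)\in C$ and a spanning tree rooted at its head.

Set $\mathcal C_K=\{\Omega\}$, with any head and a shortest-path tree. For $k=K-1,\dots,0$, split each $C\in\mathcal C_{k+1}$ as follows.

1. Draw independent exponential variables $\delta_v$, $v\in C$, of rate $\ln(2N)/2^k$, conditioned on all being at most $2^k$.
2. Assign $n\in C$ to the agent $v$ that maximizes the score $\delta_v-d^C_{nv}$, where $d^C$ is the delay distance inside $C$.

The agents assigned to $v$ form a child cluster, with head $v$ and a shortest-path tree. By Lemma 1, root paths at level $k$ have total delay at most $2^k$. In particular, $\mathcal C_0$ consists of singletons.

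A *sweep* is a broadcast down a tree or an aggregation up it. A packet crosses link $nm$ within $\tau_{nm}$ periods, so we allot $2^k$ periods to each sweep at level $k$.

### B. Cluster Sessions

A session of $C\in\mathcal C_k$, $k\ge1$, uses the costs and limits of one past period, whose index we suppress. Its head knows a quota $q$. The session returns $y\in\mathbb R^C$ with $y(C)=q$.

A *signal* $\pi=(p,\theta)$ consists of a price and a tie-breaking quantity. Signals are ordered lexicographically. The response $a_n(\pi)$ of agent $n$ is the point nearest to $\theta$ in the interval

$$I_n(p)=\operatorname*{argmin}_{\underline E_n\le E\le\overline E_n}\{NC_n(E)-pE\}.\tag{6}$$

Let $g_n$ be the right derivative of $NC_n$, and let $J=\lceil7\ln(N\Delta T)\rceil$. The session maintains a bracket $a^-\le a^+$ of width $w=a^+(C)-a^-(C)$.

- **Opening (two sweeps).** The head collects $\underline E(C)$ and $\overline E(C)$ and announces how $q$ compares with them. If $q$ lies outside this range, $y$ is the nearer limit vector with the remainder assigned to the head, and we put $w=0$. Otherwise the agents set $a^-=\underline E$ and $a^+=\overline E$.
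- **Bracket updates ($J$ rounds of four sweeps, idle if $w=0$).**
  1. A point $(n,u)$ is drawn uniformly from the disjoint union of the intervals $(a_n^-,a_n^+)$. Each agent forwards either its own random candidate or one it received, with probability proportional to the length represented, along with the total length.
  2. The head announces the signal $\Pi=(g_n(u),u)$ of the selected candidate.
  3. The head collects $a(\Pi)(C)$.
  4. The head announces whether this total is at least $q$. If so, $a(\Pi)$ replaces $a^+$. Otherwise it replaces $a^-$.
- **Closing (three sweeps).** Unless $y$ is already fixed, the head announces $\alpha\in[0,1]$ such that $y=a^-+\alpha(a^+-a^-)$ has total $q$. Each child cluster $C'$ then collects $y(C')$ at its own head. Finally these totals are summed up the tree of $C$.

A session thus takes $\kappa=4J+5$ sweeps.

In the *bid-curve variant*, the head collects the sum of the response functions in one sweep. It then announces either the out-of-range case or a signal with total response $q$, which exists by Lemma 2. The last two closing sweeps follow. In this variant $\kappa=4$ and $w=0$.

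### C. Schedule and Power Updates

For $1\le k\le K$, divide time into blocks of length $H_k=\kappa2^k$. The level-$k$ sessions for the block $(s,s+H_k]$ run during $(s-2H_k,s-H_k]$ and use the data of period $s-2H_k$. The output in force in period $t$ therefore comes from the data of period

$$\sigma_k(t)=(\lceil t/H_k\rceil-3)H_k\in[t-3H_k,\ t-2H_k).\tag{7}$$

Let $y_t^k\in\mathbb R^\Omega$ collect these outputs. If $\sigma_k(t)\le0$, no session is held and $y_t^k=0$. Put $y_t^{K+1}=0$. The quota of $C\in\mathcal C_k$ is $y_t^{k+1}(C)$, so

$$y_t^k(C)=y_t^{k+1}(C),\qquad C\in\mathcal C_k,\ 1\le k\le K.\tag{8}$$

This also holds when there is no session, because $\sigma_{k+1}(t)<\sigma_k(t)$. Quotas arrive in time: a parent's session for $(s,s+H_{k+1}]$ ends in period $s-2H_k$, just before its children begin their first sessions for that block.

For a cluster $C$ below level $K$, let $\chi_C$ be the trades that send one unit from $h(C)$ to the parent's head along the parent's tree. The planned trades are

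$$x_t=\sum_{k=1}^K\ \sum_{C\in\mathcal C_{k-1}}y_t^k(C)\,\chi_C.\tag{9}$$

The final closing sweeps tell both endpoints of a link its terms in (9). The power update is

$$\hat E_{nm,t}=\begin{cases}x_{nm,t}&\text{if }nm\text{ is active},\\ \hat E_{nm,t-1}&\text{otherwise.}\end{cases}\tag{10}$$

## IV. MARKET ANALYSIS

### A. Regret Analysis

Define the regret and the cumulative tracking error by

$$R(T)=\sum_{t=1}^T\sum_{n\in\Omega}\big[NC_{n,t}(\hat E_{n,t})-NC_{n,t}(E^*_{n,t})\big],\qquad X(T)=\sum_{t=1}^T\|\hat E_t-E_t^*\|_1.\tag{11}$$

For $z(\Omega)=0$, let $\|z\|_\tau$ be the minimum of $\sum_{nm\in\mathcal L}\tau_{nm}|\phi_{nm}|$ over reciprocal trades $\phi$ with injection vector $z$. This is the earth mover norm of the delay metric. The *transport variation* is

$$W_T=\sum_{t=1}^T\|E_t^*-E_{t-1}^*\|_\tau.\tag{12}$$

**Assumption 1.**

*(a) Each $NC_{n,t}:\mathbb R\to\mathbb R$ is convex and $S$-Lipschitz. All limits lie in $[-L,L]$, and (5) is feasible.*

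*(b) Link $nm$ is active at least once in any $\tau_{nm}$ consecutive periods. The graph, the delay bounds, $T$ and the current period index are known.*

*(c) Costs, limits and activations are fixed independently of the mechanism's random choices.*

A cost with bounded slopes on its feasible interval satisfies the Lipschitz requirement after affine extension. Part (b) refines the common delay bound of [1]. We assume no smoothness, curvature or bound on price changes, and the mechanism does not know $W_T$.

**Theorem 1.** *Under Assumption 1, with resale allowed, the mechanism satisfies (4) in every period. Its regret is at most $S\,X(T)$, and its cumulative violation $\sum_{t,n}\operatorname{dist}(\hat E_{n,t},[\underline E_{n,t},\overline E_{n,t}])$ is at most $X(T)$. Moreover,*

$$\mathbb E\,X(T)\le208\,\kappa K\ln(2N)\,W_T+4\kappa L,\qquad\kappa=4\lceil7\ln(N\Delta T)\rceil+5.\tag{13}$$

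*Each message contains $O(K)$ real numbers, link $nm$ carries $O(T/\tau_{nm}+K)$ numbers in total, and each agent solves at most $T$ scalar problems (6). The bid-curve variant, which has no such resource bounds, satisfies*

$$\mathbb E\,X(T)\le832\,K^2\ln(2N)\,W_T.\tag{14}$$

*Proof.* See Appendix A. □

For any sequence of optimal trades under (1)–(4), write $V_{nm}=\sum_{t=1}^T|E^*_{nm,t}-E^*_{nm,t-1}|$, with $E^*_{nm,0}=0$.

**Corollary 1.** *If Condition (U) also holds, then*

$$\mathbb E\,R(T)\le208\,\kappa K\ln(2N)\,S\sum_{nm\in\mathcal L}d_{nm}V_{nm}+4\kappa SL.\tag{15}$$

*Proof.* Under (U), optimal trades have injection vector $E_t^*$. Rerouting the increment of each trade along a shortest-delay path shows that $W_T\le\sum d_{nm}V_{nm}$. □

With the budgets of [1], we have $d_{nm}\le\tau$ and $V_{nm}\le L+P$ on every link. Under (U), the expected regret is therefore
$$O\big(S\tau N^2(L+P)\log^3(N\tau T)\big).$$
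On a fixed network this is $O((1+P)\log T)$, compared with $O((1+P)\sqrt T)$ in [1]. The exponential dependence on $\tau$ has become nearly linear, and in (15) each delay multiplies only the variation of its own link.

### B. Regret Lower Bounds

**Theorem 2.** *Consider any mechanism in the model of Section II-C. It may use shared randomness and unlimited messages and computation.*

*(i) Fix any connected network, delay bounds $\tau_{nm}\ge2$, budgets $P_{nm}\ge0$, and a horizon $T\ge\sum_{nm\in\mathcal L}d_{nm}\lceil P_{nm}/(2L)\rceil$. Some instance satisfying Assumption 1 and (U) has optimal trades with $V_{nm}\le P_{nm}$ on every link, and*

$$\mathbb E\,R(T)\ge\frac S4\sum_{nm\in\mathcal L}d_{nm}P_{nm}.\tag{16}$$

*(ii) Let $\ell\ge5$ be odd. On a line of $N=2^\ell+1$ agents with all $\tau_{nm}=2$ and $T\ge N$, some instance satisfying Assumption 1 and (U) has $W_T>0$ and $\mathbb E\,R(T)\ge\sqrt\ell\,SW_T/32$.*

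*Proof.* See Appendix B. □

For the horizons in (i), the minimax regret under (U) is thus $S\sum d_{nm}P_{nm}$, up to the logarithmic factors and the additive term in (15). Part (ii) shows that the factor multiplying $W_T$ cannot be an absolute constant.

### C. Desirable Properties of the Market Mechanism

*1) Market efficiency:* On a fixed network, $\mathbb E\,X(T)/T\to0$ whenever $W_T=o(T/\log T)$. With bid curves, $W_T=o(T)$ suffices. The average welfare gap and limit violation then vanish in expectation.

*2) Revenue adequacy:* Since (4) is exact, payments cancel whenever the two ends of each link use a common price.

We make no claim about incentive compatibility or cost recovery.

## V. ANALYTICAL EXAMPLES

### A. The Impact of Slow and Distant Agents

Let $C_T=\sum_t\|E_t^*-E_{t-1}^*\|_1$. Every link has length at least 2 and every distance is at most $\Delta$, so
$$C_T\le W_T\le\Delta C_T/2.$$
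Theorem 1 therefore implies a bound of the form "diameter times path length", up to logarithms, and it can be much smaller.

On a line with delays 2, suppose that each change of the optimum is an exchange between two adjacent agents. Then $W_T=C_T$, although $\Delta=2(N-1)$.

On a complete network, suppose that the links of agent 1 have delay $\tau$ and all others have delay 2. Direct transport gives
$$W_T\le C_T+\tau\sum_t|E^*_{1,t}-E^*_{1,t-1}|.$$
Apart from logarithms, the slow agent's delay multiplies only its own variation.

### B. The Impact of the Forgetting Factor

In [1, eq. (12)], an agent uses the discounted sum of its costs since it was last active. Agents with different activity rates thus receive different weights, which can bias the outcome permanently.

Take two prosumers with limits $[-1,1]$ and fixed costs $NC_1(E)=(1+\upsilon)E$ and $NC_2(E)=E$. Agent 1 is always active, and agent 2 is active in even periods. Whenever they meet, both use the discounted cost $(1+\upsilon)E$. Starting from zero, their bids satisfy $E_{12}=E_{21}$, so the averaging step [1, eq. (15)] always settles on zero trade. The optimum is $(-1,1)$, with cost $-\upsilon$. Hence $R(T)=\upsilon T$, although the optimum never moves.

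The assumptions of [1] hold with constants independent of $T$. Only the bound on price changes needs checking. Take the prescribed penalties $\rho=\eta=\sqrt T\ge2$, and put $b=\rho E_{12}$ and $\mu=\lambda_{12}-1-\upsilon$. Each meeting applies the map
$$(b,\mu)\mapsto\big((\mu+b)/2,\ (\mu-b)/2\big).$$
This halves $b^2+\mu^2$, which starts at no more than 4. The bids therefore stay within their limits, and price changes are at most 2. So [1, Theorem 1] fails as stated for every fixed $\upsilon\in(0,1)$. Our proofs do not use it.

## VI. CONCLUSION

With resale and under Assumption 1, the regret of an asynchronous P2P market is controlled by how far the optimal dispatch travels in the delay metric. Under Condition (U), this gives a link-by-link bound that is nearly optimal on every network for long enough horizons.

The result has limitations. Executed trades need not obey (3), and the limits (2) are met only in the cumulative sense, even for active agents. Without (U), Theorem 1 still holds, but we do not bound $W_T$ by the path variations of [1]. Physical line constraints are not modeled. The constants are large, and we have not tested the mechanism numerically. Binding trade restrictions and the exact logarithmic factor remain open.

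## APPENDIX A
## PROOF OF THE REGRET UPPER BOUND

Define the seminorms $\|z\|_{(k)}=\sum_{C\in\mathcal C_k}|z(C)|$. They satisfy $\|z\|_{(k)}\le\|z\|_1$. The first lemma is standard [12]–[14], and we prove it in the form needed here.

**Lemma 1.** *Each level-$k$ cluster has a spanning tree whose root paths have delay at most $2^k$. For every fixed $z$ with $z(\Omega)=0$,*
$$\mathbb E\big[2^k\|z\|_{(k)}\big]\le16\ln(2N)\,\|z\|_\tau.$$

*Proof.* Both claims are immediate for $k=K$. Consider a split that produces level $j<K$. Score ties have probability zero. If $n$ is assigned to $v$, the triangle inequality shows that every agent on a shortest $n$–$v$ path in $C$ is assigned to $v$ as well. Also $\delta_v-d^C_{nv}\ge\delta_n\ge0$, so $d^C_{nv}\le2^j$. This proves the first claim.

Let $\beta=\ln(2N)/2^j$, and ignore the conditioning for the moment. A link $nm$ inside $C$ can be cut only if the winning score at $n$ leads by at most $2\tau_{nm}$. Given the other variables, $v$ wins when $\delta_v$ exceeds some threshold $b$. For every real $b$,
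$$\Pr[\delta_v>b+2\tau_{nm}]\ge e^{-2\beta\tau_{nm}}\Pr[\delta_v>b].$$
Summing over $v$ shows that the cut probability is at most $2\beta\tau_{nm}$. The conditioning event has probability at least $1-Ne^{-\beta2^j}=1/2$, so conditioning at most doubles this bound.

Summing over $j\ge k$, the partition $\mathcal C_k$ cuts $nm$ with probability at most $8\tau_{nm}\ln(2N)/2^k$. If $\phi$ attains $\|z\|_\tau$, then $\|z\|_{(k)}\le2\sum_{nm\text{ cut}}|\phi_{nm}|$. Taking expectations finishes the proof. □

**Lemma 2.** *Responses are nondecreasing in the signal. For $q\in[\underline E(C),\overline E(C)]$, the least-norm minimizer of $\sum_{n\in C}NC_n(E_n)$ subject to (2) and $E(C)=q$ equals $a(\pi)$ for some signal $\pi$.*

*Proof.* Up to endpoints, $g_n<p$ to the left of $I_n(p)$ within the feasible interval, $g_n=p$ on it, and $g_n>p$ to its right. Therefore

$$a_n(\pi)=\underline E_n+\operatorname{length}\{u\in(\underline E_n,\overline E_n):(g_n(u),u)\le\pi\},\tag{17}$$

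which is nondecreasing in $\pi$.

The objective is finite and convex and the constraints are affine, so the equality constraint has a Lagrange multiplier $p$ [20, Theorem 28.2]. The minimizers are exactly the points of $\prod_nI_n(p)$ with total $q$. By continuity, some $\theta$ gives $a(p,\theta)(C)=q$. This vector minimizes $\sum_n(E_n-\theta)^2$ over the product. It therefore minimizes $\sum_nE_n^2$ among the points of the product with total $q$. □

**Lemma 3.** *A session with quota $q$ and the data of period $s$ ends with an output $y$ and a width $w$ satisfying*

$$\sum_{n\in C}|y_n-E^*_{n,s}|\le|q-E_s^*(C)|+w.\tag{18}$$

*Conditionally on everything before the session, $\mathbb E\,w\le2L|C|(3/4)^J$.*

*Proof.* Let $z$ be the restriction of $E_s^*$ to $C$. If $y\le z$ or $y\ge z$ coordinatewise, the left side of (18) equals $|q-z(C)|$. This covers a quota outside the range of the limits.

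By Lemma 2 applied to $\Omega$, the vector $z$ is the response to a single signal. It is therefore comparable with every response vector and with both limit vectors. This covers the bid-curve variant, and otherwise leaves three cases:
$$z\le a^-,\qquad z\ge a^+,\qquad a^-\le z\le a^+.$$
In the first two, $z$ is comparable with $y$. In the third, both vectors lie in the bracket, so their $\ell_1$ distance is at most $w$. This proves (18).

Now consider one round with current width $w>0$. The sampled signal $\Pi$ has no atoms, because its second coordinate has none. Let $F(\pi)=\Pr[\Pi\le\pi]$. By (17), almost surely
$$a(\Pi)(C)=a^-(C)+wU,\qquad U=F(\Pi).$$
The moment $\mathbb E\,U^j$ is the probability that a specified one of $j+1$ independent copies of $\Pi$ is the largest. It equals $1/(j+1)$ for every $j$, so $U$ is uniform on $[0,1]$.

Put $b=(q-a^-(C))/w\in[0,1]$. The new width is $wU$ if $U\ge b$, and $w(1-U)$ otherwise. Its mean is
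$$w\Big(1-\frac{b^2+(1-b)^2}{2}\Big)\le\frac34w.$$
The initial width is at most $2L|C|$, and the claim follows. □

*Proof of Theorem 1.* Reciprocity follows from (9) and (10). The bounds in terms of $X(T)$ follow from the Lipschitz property and the feasibility of $E_t^*$.

Extend the horizon to the least multiple $T'\ge T$ of $H_K$ by repeating the last data with all links active. Keep the parameters of the mechanism unchanged. This preserves $W_T$ and cannot decrease $X$. In Steps 1–3, time sums run from 1 to $T'$.

Let $w_t^k$ be the total final width of the sessions that produce $y_t^k$, or zero if none is held. Define
$$M_k=\sum_t\|E_t^*-E_{t-1}^*\|_{(k)},\qquad M=\sum_{k=0}^{K-1}2^kM_k,\qquad B=\sum_t\sum_{k=1}^Kw_t^k.$$

*Step 1: error of the plans.* Put $y_t^0=y_t^1$, $\sigma_0(t)=t$ and $w_t^0=0$, and let
$$e_t^k=\|y_t^k-E^*_{\sigma_k(t)}\|_1.$$
The top quota is exactly $E_s^*(\Omega)=0$, so $e_t^K\le w_t^K$. For $1\le k<K$, summing (18) over $\mathcal C_k$ gives

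$$e_t^k\le\|y_t^{k+1}-E^*_{\sigma_k(t)}\|_{(k)}+w_t^k\le e_t^{k+1}+\|E^*_{\sigma_{k+1}(t)}-E^*_{\sigma_k(t)}\|_{(k)}+w_t^k.\tag{19}$$

If no session is held, then $e_t^k=0$ and (19) still holds. It also holds for $k=0$, since $\|\cdot\|_{(0)}=\|\cdot\|_1$.

By (7), the interval $(\sigma_{k+1}(t),\sigma_k(t)]$ lies in $(t-3H_{k+1},t]$. Each increment of $E^*$ therefore contributes to the middle term on the right of (19) for at most $3H_{k+1}=6\kappa2^k$ values of $t$. Summing over time and iterating over the levels yields

$$\sum_te_t^k\le Q:=6\kappa M+B,\qquad0\le k\le K.\tag{20}$$

*Step 2: error from inactive links.* Let $\mathbf 1_n$ be the unit vector at agent $n$, and put
$$v_t^k=\sum_{C\in\mathcal C_k}y_t^{k+1}(C)\,\mathbf 1_{h(C)}.$$
By (8), the $k$-th term of (9) has injection vector $v_t^{k-1}-v_t^k$. The injection vector of $x_t$ is therefore $v_t^0-v_t^K=y_t^1$.

Put $x_u=0$ and $y_u^k=0$ for $u\le0$. By (10) and Assumption 1(b), $\hat E_{nm,t}=x_{nm,u}$ for some $u\in(t-\tau_{nm},t]$. Consequently,
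$$\sum_t|\hat E_{nm,t}-x_{nm,t}|\le\tau_{nm}\sum_t|x_{nm,t}-x_{nm,t-1}|.$$
Each link affects two injections, and the route $\chi_C$ of a cluster $C\in\mathcal C_{k-1}$ has total delay at most $2^k$. Hence

$$\sum_t\|\hat E_t-y_t^1\|_1\le2\sum_{k=1}^K2^k\sum_t\|y_t^k-y_{t-1}^k\|_{(k-1)}.\tag{21}$$

Both $y_t^k$ and $e_t^k$ are constant on blocks of length $H_k$, and $y_t^k$ is zero on the first block. At the start of any later block,
$$\|y_t^k-y_{t-1}^k\|_{(k-1)}\le e_t^k+e_{t-1}^k+\|E^*_{\sigma_k(t)}-E^*_{\sigma_k(t-1)}\|_{(k-1)}.$$
The error of each block is counted at most twice, and the intervals between successive data periods are disjoint. By (20),
$$\sum_t\|y_t^k-y_{t-1}^k\|_{(k-1)}\le2Q/H_k+M_{k-1}.$$
Thus (21) is at most $4KQ/\kappa+4M$. Adding (20) for $k=0$ gives

$$X(T)\le(6\kappa+24K+4)M+(1+4K/\kappa)B.\tag{22}$$

*Step 3: expectations.* Lemma 1 and Assumption 1(c) give $\mathbb E\,M\le16K\ln(2N)W_T$. In the bid-curve variant, $\kappa=4$ and $B=0$. Then $X(T)\le52KM$, which proves (14).

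In the main mechanism, $\kappa\ge28\ln(2\Delta)\ge4K$, so $X(T)\le13\kappa M+2B$. We have $T'\le\kappa2^KT$, $2^K\le2\Delta$, $K\le\Delta$ and $(3/4)^J\le(N\Delta T)^{-2}$. Lemma 3 now gives
$$\mathbb E\,B\le2LNKT'(3/4)^J\le2\kappa L\,\frac{2N\Delta^2T}{(N\Delta T)^2}\le2\kappa L.$$
This proves (13).

*Step 4: resources.* Each level runs one sweep at a time, and a sweep sends $O(1)$ numbers over each link it uses. Messages therefore contain $O(K)$ numbers. Level $k$ starts one sweep every $2^k$ periods and uses $nm$ only if $\tau_{nm}\le2^k$. Summing over these levels gives $O(T/\tau_{nm}+K)$ numbers on that link. Finally, at level $k$ an agent solves (6) at most once per sweep, and never during the first $H_k$ periods. It thus solves at most $\sum_{k\ge1}T/2^k\le T$ such problems. □

## APPENDIX B
## PROOF OF THE REGRET LOWER BOUNDS

In both constructions, all agents are prosumers with limits $[-L,L]$. Costs are nonnegative and the optimal cost is zero, so no period contributes negative regret.

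*Part (i).* For each link $nm$ with $P_{nm}>0$, run $j=\lceil P_{nm}/(2L)\rceil$ episodes of amplitude $\gamma=P_{nm}/(2j)\le L$. An episode occupies periods $s+1,\dots,s+d$, where $d=d_{nm}\ge2$, and uses a fresh uniform sign $\xi$. The episodes are placed consecutively from period 1 and fit within the horizon.

During the first $d-1$ periods of an episode, the costs are
$$NC_n(E)=S|E-\xi\gamma|,\qquad NC_m(E)=0,\qquad NC_v(E)=S|E|\quad(v\ne n,m).$$
In these periods, a link $uv$ with $d_{nu}\le d_{nv}$ is active at time $s+i$ exactly when $i\equiv d_{nu}\pmod{\tau_{uv}}$. In all other periods, every cost is $S|E|$ and every link is active. Assumption 1(b) holds. If all delay bounds are equal, this pattern simply activates all agents together.

In the first $d-1$ periods, the unique optimum is realized by the single trade $E_{nm}=\xi\gamma$. In the other periods it is zero. So (U) holds, each episode adds $2\gamma$ to $V_{nm}$, and $V_{nm}=P_{nm}$.

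Fix all randomness except $\xi$. We claim that for $0\le i<\min\{d_{nv},d\}$, the information of agent $v$ at the end of period $s+i$ does not depend on $\xi$. This is clear for $i=0$. By induction, a message from a neighbor $u$ in period $s+i$ can depend on $\xi$ only if $d_{nu}<i$. In that case
$$d_{nu}<i<d_{nv}\le d_{nu}+\tau_{uv},$$
so the link is inactive. The claim follows.

In particular, $\hat E_m$ does not depend on $\xi$ during the first $d-1$ periods. Injections sum to zero, so the cost in each of these periods is at least $S|\hat E_m+\xi\gamma|$, whose mean is at least $S\gamma$. The episodes of link $nm$ therefore contribute at least
$$jS\gamma(d-1)\ge Sd_{nm}P_{nm}/4.$$
Summing over links proves (16) on average over the signs, and hence for some fixed choice of them. □

*Part (ii).* Number the agents $0,\dots,2^\ell$, let link $i$ join $i-1$ and $i$, and keep all links active. Take independent uniform signs $\xi_{k,b}$, put $\gamma=L/(2\ell)$, and define
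$$\phi_i=\gamma\sum_{k=1}^{\ell}\xi_{k,\lceil i/2^k\rceil}\quad(1\le i\le2^\ell),\qquad z_n=\phi_{n+1}-\phi_n,$$
with $\phi_0=\phi_{2^\ell+1}=0$. Agent $n$ has cost $S|E-z_n|$ in every period.

The unique optimum $z$ is realized by selling $\phi_i$ from $i-1$ to $i$. Since $|\phi_i|\le L/2$, Condition (U) holds. Also $W_T=2\sum_i|\phi_i|$, which is positive because $\ell$ is odd. By the Cauchy–Schwarz inequality,

$$\mathbb E\,W_T\le2^{\ell+1}\gamma\sqrt\ell.\tag{23}$$

Fix $2\le k\le\ell-1$ and a period $t$ with $2^{k-2}\le t<2^{k-1}$. For $1\le b\le2^{\ell-k}$, let $i_b=(b-1)2^k+2^{k-1}$. The executed trade $\hat\phi_{i_b}$ depends on the instance only through the values $z_n$ with $|n-i_b|\le t$. The level-$k$ signs cancel in all these differences, so no $\hat\phi_{i_b}$ depends on them. For $b<2^{\ell-k}$,
$$\sum_{n=i_b}^{i_{b+1}-1}(z_n-\hat E_{n,t})=(\phi_{i_{b+1}}-\phi_{i_b})-(\hat\phi_{i_{b+1}}-\hat\phi_{i_b}).$$
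The right side is $\gamma\xi_{k,b+1}$ plus a term independent of that sign, so its mean absolute value is at least $\gamma$.

There are at least $2^{\ell-k-1}$ disjoint groups of agents of this kind, and $2^{k-2}$ such periods for each $k$. Summing over $k$ and using (23) gives
$$\mathbb E\,R(T)\ge S\gamma(\ell-2)2^{\ell-3}\ge\frac{\sqrt\ell}{32}\,S\,\mathbb E\,W_T.$$
Some fixed choice of signs therefore satisfies the claimed inequality. □
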